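# Approximate identification of permeabilities in polyhedral heterogeneous materials by logarithmically many sequential flux measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Darcy flow in a polyhedral sample made of $q$ isotropic materials, with known polyhedral interfaces and known bounds on the permeabilities. Experiments fixed in advance must supply at least $q$ independent fluxes. We prove that if each experiment may depend on the preceding readings, then $\lceil\log_2q\rceil+1$ experiments, with one flux reading each, determine all permeabilities within any prescribed tolerance $\varepsilon$. This number is optimal up to one experiment. The same two boundary segments are used throughout, one edge being in general position, and only the pressure profile changes. Relative errors of size $p<1$ in the readings cause relative errors of at most $p+\varepsilon$ in the permeabilities. The main tool is a density theorem: the flux through one fixed segment can approximate any continuous function of the permeabilities that is homogeneous of degree one. The proof gives no bounds on the pressure profiles.

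*Keywords:* identification of permeabilities, flux measurements, sequential experiments, method of images

*2020 MSC:* 35R30, 35J25, 41A30, 76S05

## 1. Introduction

The permeabilities of the components of a geocomposite can seldom be measured one by one. Instead, pressures are applied on several boundary segments of a sample and the total fluxes through these segments are recorded. Every such experiment takes time, so one wants to know how many are needed.

Haslinger, Blaheta and Mäkinen [11] study this problem for $q$ materials with known interfaces. By the flux balance, an experiment with $m$ segments yields $m-1$ independent numbers. They conclude that experiments with $m_1,\dots,m_L$ segments should satisfy

$$\sum_{\ell=1}^L(m_\ell-1)\ge q. \tag{1.1}$$

Nine materials thus call for nine two-segment experiments. They also find that relative noise of two per cent can move some identified values far from the true ones.

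In a laboratory, however, experiments are run one after another, and the permeabilities are wanted only within a tolerance. We ask whether (1.1) is still necessary when each experiment may be chosen after the preceding readings are known.

It is not: *the sum in (1.1) is replaced by a product*. We assume that the sample and its materials are polyhedral, that there are no sources, that the permeabilities lie between known bounds, and that one edge of a segment is in general position. The pressure on that segment may be any smooth function. Then every tolerance can be reached if

$$m_1m_2\cdots m_L\ge q$$

and one two-segment experiment is added (Theorem 5.1). Conversely, any nontrivial tolerance requires the product over all experiments to exceed $q$ (Theorem 5.2). The design does not amplify relative errors of the readings, and it recovers the ratios of the permeabilities within the tolerance at every relative noise level below 100%. Condition (1.1) remains necessary for experiments fixed in advance, and for exact identification.

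Earlier counts for this type of problem are at least linear in $q$. Lipschitz stability on a known partition goes back to [5], with a constant that can grow exponentially in $q$ [14]. Finitely many measurements suffice by [3, 9]. Extending a theorem of Sontag [15], the paper [1] shows that $2q+1$ random scalar measurements determine all parameters, and that $q+1$ determine a given one. One random input suffices if the whole response is recorded [10], and in classes of regular conductivities $2q+1$ scalar measurements of that response suffice [2]. These results concern exact uniqueness from measurements fixed in advance. Adaptive inputs have long been used in impedance tomography to improve distinguishability [8], but we know of no logarithmic count for a coefficient problem of this kind.

Logarithmic counts are known when *every* continuous function of the unknown vector may be measured. Krieg, Novak and Ullrich [13] recover a vector of $\mathbb R^q$ to any precision from $\lceil\log_2q\rceil+1$ adaptive measurements of this kind. Ullrich [16] shows that $\lceil\log_2(q+1)\rceil$ are necessary. The search in Section 5 is an adaptation of their scheme, and we do not claim its idea. The authors of [13] regard arbitrary continuous measurements as unrealistically general.

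Our contribution is that the flux measurements of [11] already have this power. By choosing the pressure profile, the flux through one fixed segment can be made uniformly close to any continuous function of the permeabilities that is homogeneous of degree one (Theorem 4.1). The proof continues the solution across the interfaces by the classical method of images, in the spirit of reflection arguments for polyhedral scatterers [4]. The singularity at the edge of a segment reappears at its mirror images, multiplied by polynomials in the reflection coefficients. It follows that the measures annihilating all fluxes are invariant under multiplication by these polynomials. Such invariance is the mechanism of de Branges' proof of the Stone–Weierstrass theorem [7].

Section 2 fixes the setting. Section 3 describes the continuation of the state, and Section 4 proves the density theorem. Section 5 contains the upper and lower bounds, and Section 6 gives two examples. Appendix A replaces the pressure profiles by constant pressures on many unmetered segments.

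## 2. Formulation of the problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, connected, polyhedral Lipschitz domain. It is decomposed into $q\ge2$ non-empty, disjoint, open polyhedral sets $\Omega_1,\dots,\Omega_q$, which need not be connected. The permeability equals $k_i$ on $\Omega_i$, and we identify it with the vector

$$k\in\mathcal U_{ad}=[k_{\min},k_{\max}]^q,\qquad 0<k_{\min}<k_{\max}.$$

An *arrangement* consists of $m\ge2$ non-empty, relatively open polyhedral sets $\Gamma_1,\dots,\Gamma_m\subset\partial\Omega$ with disjoint closures. We call them segments in every dimension. Their union is $\Gamma_D$, and $\Gamma_N=\partial\Omega\setminus\overline{\Gamma}_D$ is impermeable. Put

$$V(\Omega)=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_D\},\qquad a(k,u,v)=\int_\Omega k\nabla u\cdot\nabla v\,dx.$$

An *experiment* is an arrangement together with pressures $u_i\in H^{1/2}(\Gamma_i)$. Its state problem is

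$$\begin{cases}\text{Find }u\in H^1(\Omega)\text{ with }u=u_i\text{ on }\Gamma_i,\ i=1,\dots,m,\\ a(k,u,v)=0\quad\forall v\in V(\Omega).\end{cases}\tag{$\mathcal P(k)$}$$

As in [11], the flux $\int_{\Gamma_i}k\,\partial_nu\,ds$ is defined by

$$F_i(k)=a(k,u,\varphi_i),$$

where $\varphi_i\in H^1(\Omega)$ equals $1$ on $\Gamma_i$ and $0$ on the other segments. The choice of $\varphi_i$ is immaterial, and $\sum_{i=1}^mF_i=0$. The solution depends continuously on $k$ in $H^1(\Omega)$. Hence the vector of *readings* $F=(F_1,\dots,F_{m-1})$ is continuous. It is also homogeneous: $F(\lambda k)=\lambda F(k)$ for $\lambda>0$.

A *sequential design of type* $(m_1,\dots,m_L)$ performs $L$ experiments and then returns an estimate $\hat k$. The $\ell$-th experiment has $m_\ell$ segments and may depend in any way on the preceding readings. The design is *fixed* if there is no such dependence.

To state our assumption, choose a finite set $\mathcal H$ of hyperplanes that cover $\partial\Omega$ and all $\partial\Omega_i$. The components of $\Omega\setminus\bigcup\mathcal H$ are called *cells*. Each cell $C$ is convex, and $k$ has a constant value $k_C$ on it. Let $S_H$ be the reflection in $H$, and let $G$ be the countable group generated by all $S_H$, $H\in\mathcal H$. Let $Z$ be a finite union of $(d-2)$-dimensional affine subspaces that contains all intersections of two distinct hyperplanes of $\mathcal H$ and the relative boundaries of all segments.

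**Assumption (A).** There is a point $y$ in the relative boundary of $\Gamma_m$ that lies on exactly one hyperplane $H_0\in\mathcal H$. Near $y$, the segment $\Gamma_m$ coincides with an open half of $H_0$. Moreover,

$$Ty\notin Z\qquad\forall T\in G\setminus\{\mathrm{id},S_{H_0}\}.\tag{2.1}$$

**Remark 2.1.** Assumption (A) holds in general position. If $d=2$, let an endpoint $y$ of $\Gamma_m$ slide along a side of $\Omega$. An isometry other than $\mathrm{id}$ and $S_{H_0}$ fixes at most one point of $H_0$, so only countably many positions are excluded.

If $d\ge3$, let the subspace $Y\subset H_0$ carrying one edge of $\Gamma_m$ vary. For $T\ne\mathrm{id},S_{H_0}$, the condition $TY=Y$ defines a proper algebraic set of positions. Only countably many $Y$ are images under $G$ of the other subspaces forming $Z$. For every remaining $Y$, almost every point of the edge satisfies (A).

Under (A), fix a ball $B$ centred at $y$ that meets no other hyperplane and no other segment, and in which $\Gamma_m$ is a half of $H_0\cap B$. Let $C_0$ be the cell containing $B\cap\Omega$. Fix an open $(d-1)$-dimensional cube $\Sigma$ with $\overline\Sigma\subset\Gamma_m\cap B$. We use only the pressures

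$$u_1=\dots=u_{m-1}=0,\qquad u_m=g\in C_0^\infty(\Sigma),$$

and we write $F(k,g)$ for the readings produced by the *profile* $g$.

Let $w_i(k)$, $i<m$, solve $(\mathcal P(k))$ with pressure $1$ on $\Gamma_i$ and $0$ on the other segments. It is smooth up to $\Sigma$. Take $\varphi_i=w_i(k)$ and replace $u$ by a smooth extension of $g$ supported near $\Sigma$. Green's formula gives

$$F_i(k,g)=\int_\Sigma g\,k_{C_0}\,\partial_nw_i(k)\,ds.\tag{2.2}$$

## 3. Continuation of the state by reflections

Throughout Sections 3 and 4 we assume (A). Two cells are *adjacent* if they lie on the two sides of a hyperplane at some point of $\Omega\setminus Z$. Since $\Omega\setminus Z$ is connected, any two cells are joined by a chain of adjacent cells. For adjacent $C,C'$ put

$$\rho_{CC'}=\frac{k_C-k_{C'}}{k_C+k_{C'}},\qquad \tau_{CC'}=1-\rho_{CC'}=\frac{2k_{C'}}{k_C+k_{C'}}.$$

**Lemma 3.1.** *Let $w$ solve $(\mathcal P(k))$ with constant pressures $u_j$. Let $z\in\overline C\setminus Z$ lie on $H\in\mathcal H$, and put $S=S_H$. Let $B'$ be a ball centred at $z$ that meets neither $Z$ nor another hyperplane. Then $w|_{C\cap B'}$ has a harmonic extension to $B'$. On the other half of $B'$ it equals*

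$$\begin{cases}\tau_{CC'}\,w+\rho_{CC'}\,w\circ S&\text{if }z\in\Omega\text{ and that half lies in }C',\\ w\circ S&\text{if }z\in\Gamma_N,\\ 2u_j-w\circ S&\text{if }z\in\Gamma_j.\end{cases}\tag{3.1}$$

*Proof.* The last two cases are Schwarz reflections. In the first case, consider the functions $k_Cw+k_{C'}\,w\circ S$ and $w-w\circ S$ on $C\cap B'$. The first satisfies the homogeneous Neumann condition on $H$, as one sees by using even test functions. The second vanishes on $H$. Extend the first evenly and the second oddly, and use

$$(k_C+k_{C'})\,w=(k_Cw+k_{C'}\,w\circ S)+k_{C'}(w-w\circ S).\qquad\square$$

In particular, if such a $w$ vanishes in one cell, then it vanishes in the adjacent cells, and hence in $\Omega$.

We now iterate (3.1) along a path. Write $GZ=\bigcup_{T\in G}TZ$. A point is *generic* if it lies neither in $GZ$ nor on any $TH$ with $T\in G$, $H\in\mathcal H$. A polygonal path $\gamma:[0,1]\to\mathbb R^d$ starting in $\Omega$ is *admissible* if it misses $GZ$ and all its vertices, including the endpoints, are generic. It may leave $\Omega$.

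For any point $x$ and almost every $x'$, the point $x'$ is generic and $(x,x']$ misses $GZ$. Indeed, the exceptional $x'$ lie in countably many hyperplanes. Thus two generic points of a convex open set can be joined within it by a polygonal path that has generic vertices and misses $GZ$.

A *branch* of $\gamma$ has at time $t$ a *state* $T\in G$, a position $T\gamma(t)\in\overline\Omega$, and a weight. Initially there is one branch, with state $\mathrm{id}$ and weight $1$. An *event* occurs when the position, coming from a cell $C$, reaches some $H\in\mathcal H$. By admissibility this happens transversally and outside $Z$. The rules follow (3.1):

- At a point of $\Omega$, with $C'$ on the other side, the branch splits. One part keeps the state $T$, and its weight is multiplied by $\tau_{CC'}$. The other takes the state $S_HT$, and its weight is multiplied by $\rho_{CC'}$.
- At a point of $\partial\Omega$, the state becomes $S_HT$. The weight is multiplied by $1$ on $\Gamma_N$ and by $-1$ on $\Gamma_D$.

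**Lemma 3.2.** *An admissible path has finitely many events. The same holds for the events at times $t<1$ if $\gamma$ is admissible except that $\gamma(1)\in Gy$.*

*Proof.* Otherwise, by König's lemma, some branch has infinitely many events, at times $t_n\uparrow t^*$. Its position is a Lipschitz function of time, so it converges to a point $v$. For large $n$, the events take place on hyperplanes through $v$ and on a single straight piece of $\gamma$. Consecutive events on a straight piece involve different hyperplanes. Hence $v$ lies on two hyperplanes, and $v\in Z$.

All late reflections fix $v$. So, if $T$ is the state at a sufficiently late time, $|T\gamma(t)-v|$ equals the distance from the position to $v$ at all subsequent times $t<t^*$. Consequently $T\gamma(t^*)=v$. This is impossible for an admissible path. In the second case it forces $t^*=1$ and $v\in Gy\cap Z$. Then $v=y$ by (2.1), but $y$ lies on only one hyperplane. $\square$

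The *amplitude* $A_{\gamma,T}(k)$ is the sum of the weights of all branches that end in the state $T$. It is a polynomial in the coefficients $\rho_{CC'}$. A branch can enter the state $T$, leave it, or change its weight in it only while $T\gamma(t)$ lies on a hyperplane of $\mathcal H$. This gives two rules:

**(R1)** Prolonging $\gamma$ at its start, inside its initial cell, changes no amplitude.

**(R2)** Prolonging $\gamma$ at its end, so that $T\gamma$ stays inside one cell, does not change $A_{\gamma,T}$.

## 4. Density of the fluxes

Let $\mathcal N$ be the space of finite signed Borel measures $\nu=(\nu_1,\dots,\nu_{m-1})$ on $\mathcal U_{ad}$ such that

$$\int F(k,g)\cdot d\nu(k)=0\qquad\forall g\in C_0^\infty(\Sigma).$$

For an arbitrary vector measure $\nu$, define

$$W_\nu=\sum_{i=1}^{m-1}\int k_{C_0}\,w_i(k)\,d\nu_i(k)\in H^1(\Omega).$$

This function is harmonic in every cell. The ball in Lemma 3.1 does not depend on $k$, so we may integrate (3.1). Thus $W_\nu|_C$ extends harmonically to a ball around any point of $\overline C\setminus Z$. Beyond the hyperplane, in the three cases of (3.1), the extension equals

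$$W_{\tau_{CC'}\nu}+W_{\rho_{CC'}\nu}\circ S,\qquad W_\nu\circ S,\qquad \mathrm{const}-W_\nu\circ S.\tag{4.1}$$

**Lemma 4.1.** *The following are equivalent:*

(i) *$\nu\in\mathcal N$;*

(ii) *$W_\nu=0$ in $C_0$;*

(iii) *$W_\nu|_{C_0}$ extends harmonically to a ball centred at $y$.*

*Proof.* We have $W_\nu=0$ on $\Gamma_m\cap B$ and $\partial_nW_\nu=0$ on $\Gamma_N\cap B$. By (2.2), statement (i) means that $\partial_nW_\nu=0$ on $\Sigma$. By uniqueness for the Cauchy problem, this is equivalent to (ii). Clearly (ii) implies (iii).

Assume (iii). The extension and its normal derivative are real analytic on a disc of $H_0$ centred at $y$. Each vanishes on one half of the disc, hence on all of it. This gives (ii). $\square$

**Lemma 4.2.** *Let $\nu\in\mathcal N$, and let $\gamma$ be an admissible path starting in $C_0$. Then*

$$x\mapsto\sum_TW_{A_{\gamma,T}\nu}(Tx),\tag{4.2}$$

*summed over the final states of the branches, is constant near $\gamma(1)$.*

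*Proof.* Form the same sum with the branches at time $t$, and consider it near $\gamma(t)$. At $t=0$ it vanishes by Lemma 4.1. Between events the formula does not change, so it stays constant by analyticity.

At the time $t_0$ of an event, every term extends harmonically to a ball around $\gamma(t_0)$, and the sum of the extensions is constant. By (4.1) and the branching rules, this sum differs by a constant from the sum formed just after $t_0$. There are finitely many events, which proves the claim. $\square$

Define the set of multipliers

$$\mathcal M=\{b\in C(\mathcal U_{ad})\mid b\nu\in\mathcal N\ \ \forall\nu\in\mathcal N\}.$$

It is a closed subalgebra of $C(\mathcal U_{ad})$ containing the constants. By the Weierstrass theorem, it contains $1/b$ whenever it contains a positive function $b$.

Call a pair of cells $(C,D)$ *good* if $A_{\gamma,T}\in\mathcal M$ for every admissible $\gamma$ starting in $C$ and every $T\in G$ with $T\gamma(1)\in D$. The next lemma is where the edge of the segment is used.

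**Lemma 4.3.** *The pair $(C_0,C_0)$ is good.*

*Proof.* Let $\gamma$ start in $C_0$, let $T_0\gamma(1)\in C_0$, and let $\nu\in\mathcal N$. Put $b=A_{\gamma,T_0}$ and $y^*=T_0^{-1}y$. Prolong $\gamma$ by two straight pieces inside the convex set $T_0^{-1}C_0$ so that it ends at $y^*$ and is otherwise admissible. By (R2), the amplitude of $T_0$ remains $b$. By Lemma 3.2, the states and their amplitudes $A_T$ are constant on a final time interval.

Let $T\ne T_0$ be one of these states. Then $T\ne S_{H_0}T_0$, because $S_{H_0}T_0\gamma(t)$ lies outside $\overline\Omega$ at late times. By (2.1),

$$Ty^*=TT_0^{-1}y\notin Z.$$

Therefore the term $W_{A_T\nu}\circ T$, taken near the final part of $\gamma$, extends harmonically to a ball around $y^*$.

Apply Lemma 4.2 to the path stopped at a generic point close to $y^*$. It shows that the remaining term $W_{b\nu}\circ T_0$ equals a constant minus the sum of these extensions. By analyticity this holds on a half-ball at $y^*$. So $W_{b\nu}|_{C_0}$ extends harmonically to a ball centred at $y$, and Lemma 4.1 gives $b\nu\in\mathcal N$. $\square$

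**Lemma 4.4.** *All ratios $k_i/k_j$ belong to $\mathcal M$.*

*Proof.* Suppose that $(C,C)$ is good and that $C'$ is adjacent to $C$. We show that $k_{C'}/k_C\in\mathcal M$ and that $(C',C')$ is good. The lemma then follows from Lemma 4.3 along chains of adjacent cells.

Take a ball $B'$ as in Lemma 3.1, with halves in $C$ and $C'$, and let $S$ be the corresponding reflection. Let $\sigma$ be an admissible straight path in $B'$ from $C$ to $C'$. Then $S\sigma(1)\in C$ and $A_{\sigma,S}=\rho_{CC'}$, so $\rho_{CC'}\in\mathcal M$. Hence $\mathcal M$ contains $\tau_{CC'}=1-\rho_{CC'}$ and $\tau_{C'C}=1+\rho_{CC'}$, their reciprocals, and $k_{C'}/k_C=\tau_{CC'}/\tau_{C'C}$.

Let $\gamma$ start in $C'$, with $T\gamma(1)\in C$. By (R1) we may assume that $\gamma(0)=\sigma(1)$. Denote by $\sigma*\gamma$ the concatenation. Separating the two branches created on $\sigma$ gives

$$A_{\sigma*\gamma,T}=\tau_{CC'}A_{\gamma,T}+\rho_{CC'}A_{S\gamma,TS}.$$

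The paths $\sigma*\gamma$ and $S\gamma$ start in $C$, and $(TS)(S\gamma(1))\in C$. So their two amplitudes belong to $\mathcal M$, and therefore so does $A_{\gamma,T}$. Thus $(C',C)$ is good.

Now let $\gamma$ start in $C'$, with $T\gamma(1)\in C'$. By (R2) we may assume that $T\gamma(1)=\sigma(1)$. Let $\gamma'$ be $\gamma$ followed by $T^{-1}\sigma$ traversed backwards. On this last piece, the states $T$ and $ST$ have exactly one event, at which they exchange branches only with each other. Hence

$$A_{\gamma',T}=\tau_{C'C}A_{\gamma,T}+\rho_{CC'}A_{\gamma,ST}.$$

Both $T\gamma'(1)$ and $ST\gamma(1)$ lie in $C$, and $(C',C)$ is good. So $A_{\gamma,T}\in\mathcal M$, and $(C',C')$ is good. $\square$

These lemmas yield the density theorem.

**Theorem 4.1.** *Let (A) hold. Let $\Phi:(0,\infty)^q\to\mathbb R^{m-1}$ be continuous, with $\Phi(\lambda k)=\lambda\Phi(k)$ for all $\lambda>0$. For every $\eta>0$ there is a profile $g\in C_0^\infty(\Sigma)$ such that*

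$$\max_{k\in\mathcal U_{ad}}|F(k,g)-\Phi(k)|_\infty<\eta.$$

*Proof.* By Lemma 4.4 and the Weierstrass theorem, $\mathcal M$ contains every continuous function of the ratios $(k_1/k_q,\dots,k_{q-1}/k_q)$.

For fixed $k$, the linear map $g\mapsto F(k,g)$ is onto $\mathbb R^{m-1}$. Otherwise, by (2.2), a nontrivial combination $\sum\alpha_iw_i(k)$ would have zero Cauchy data on $\Sigma$. It would vanish in $C_0$, and so in $\Omega$ by Lemma 3.1. But it equals $\alpha_i$ on $\Gamma_i$.

Thus for each $k$ there are $m-1$ profiles whose readings form a basis. By continuity and homogeneity, they form a basis whenever the ratios are near those of $k$. The coordinates of $\Phi$ in this basis depend continuously on the ratios, and on nothing else. A partition of unity on the compact set of admissible ratios gives a finite representation

$$\Phi(k)=\sum_jb_j(k)F(k,g_j),\qquad k\in\mathcal U_{ad},\quad b_j\in\mathcal M.$$

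For $\nu\in\mathcal N$ we obtain

$$\int\Phi\cdot d\nu=\sum_j\int F(k,g_j)\cdot d(b_j\nu)=0.$$

By the Hahn–Banach and Riesz theorems, $\Phi$ lies in the uniform closure of the linear space $\{F(\cdot,g)\mid g\in C_0^\infty(\Sigma)\}$. $\square$

## 5. Sequential identification and the number of experiments

We say that the readings have *relative noise level* $p$ if each flux $F_i$ is observed as $(1+\xi)F_i$, with an arbitrary $|\xi|\le p$. This is a bounded version of the noise used in [11]. Our aim is an estimate $\hat k$ satisfying

$$\Big|\frac{\hat k_i}{k_i}-1\Big|\le p+\varepsilon,\qquad \Big|\log\frac{\hat k_i}{\hat k_j}-\log\frac{k_i}{k_j}\Big|\le\varepsilon,\qquad i,j=1,\dots,q.\tag{5.1}$$

Put $\theta_i=\log(k_i/k_q)$ for $i<q$. For $h>0$ and an integer $N\ge q$, consider $N$ shifted grids of mesh size $h$ in $\mathbb R^{q-1}$. The distance from $\theta$ to the walls of the $s$-th grid is

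$$r_s(\theta)=\min_{i<q}\operatorname{dist}\big(\theta_i,\,h(\mathbb Z+s/N)\big),\qquad s=0,\dots,N-1.$$

Each coordinate is closer than $h/(2N)$ to the walls of at most one grid. Hence

$$r_s(\theta)\ge\frac h{2N}\quad\text{for at least }N-q+1\text{ values of }s.\tag{5.2}$$

One reading suffices once such an $s$ is known.

**Lemma 5.1.** *Fix a two-segment arrangement satisfying (A), and let $\varepsilon>0$ and $0\le p<1$. There is $h>0$ with the following property. For all $N$, $s$ and $\delta>0$, there is a profile whose single reading, at relative noise level $p$, yields (5.1) for every $k\in\mathcal U_{ad}$ with $r_s(\theta)\ge\delta$.*

*Proof.* Choose $h\le\varepsilon$ and $\eta\in(0,1)$ so small that $|(1+\xi')e^t-1|\le\varepsilon/2$ whenever $|\xi'|\le\eta$ and $|t|\le h/2$.

The admissible $\theta$ with $r_s(\theta)\ge\delta$ form finitely many disjoint compact sets $Q_1,\dots,Q_n$. Each $Q_j$ lies in a cube of the $s$-th grid, with centre $\theta^j$. Take

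$$R>\frac{(1+p)(1+\eta)k_{\max}}{(1-p)(1-\eta)k_{\min}}$$

and a continuous function $\psi$ on $\mathbb R^{q-1}$ that equals $R^j$ on $Q_j$. Theorem 4.1 gives a profile with $|F_1(k,g)-k_q\psi(\theta)|<\eta k_{\min}$. If $\theta\in Q_j$, the observed value is

$$c=(1+\xi)(1+\xi')\,k_qR^j,\qquad|\xi|\le p,\quad|\xi'|\le\eta.$$

By the choice of $R$, the possible ranges of $c$ for different $j$ are disjoint. So $c$ determines $j$. Put $\hat k_i=cR^{-j}\exp\theta_i^j$, with the convention $\theta_q^j=\theta_q=0$. Then

$$\hat k_i/k_i=(1+\xi)(1+\xi')\exp(\theta_i^j-\theta_i),\qquad|\theta_i^j-\theta_i|\le h/2,$$

which implies (5.1). $\square$

**Theorem 5.1.** *Let $m_1\cdots m_L\ge q$, $\varepsilon>0$ and $0\le p<1$. Fix arrangements with $m_1,\dots,m_L$ and $2$ segments, each satisfying (A). There is a sequential design of type $(m_1,\dots,m_L,2)$, using these arrangements and finitely many profiles, that achieves (5.1) for every $k\in\mathcal U_{ad}$ at relative noise level $p$. Only the signs of the readings are used in the first $L$ experiments.*

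*Proof.* Take $h$ from Lemma 5.1 and $N=q$. For a set $\Lambda$ of grids, put $r_\Lambda=\max_{s\in\Lambda}r_s$, with $r_\emptyset=0$. Put $\delta_\ell=2^{-\ell}h/(2q)$. We arrange that after $\ell$ experiments we know a set $\Lambda_\ell$ with

$$|\Lambda_\ell|\le m_{\ell+1}\cdots m_L,\qquad r_{\Lambda_\ell}(\theta)\ge\delta_\ell.\tag{5.3}$$

By (5.2), the set of all grids serves as $\Lambda_0$.

Given $\Lambda_{\ell-1}$, split it into parts $\Lambda^1,\dots,\Lambda^{m_\ell}$, possibly empty, each with at most $m_{\ell+1}\cdots m_L$ elements. By Theorem 4.1, choose $g$ such that on $\mathcal U_{ad}$

$$\Big|F_i(k,g)-k_q\big(r_{\Lambda^i}(\theta)-\tfrac34\delta_{\ell-1}\big)\Big|<\tfrac14k_{\min}\delta_{\ell-1},\qquad i<m_\ell.$$

The noise does not change signs, because $p<1$. If some $F_i\ge0$, then $r_{\Lambda^i}(\theta)>\delta_{\ell-1}/2=\delta_\ell$, and we take $\Lambda_\ell=\Lambda^i$. Otherwise $r_{\Lambda^i}(\theta)<\delta_{\ell-1}$ for all $i<m_\ell$. Then $r_{\Lambda^{m_\ell}}(\theta)\ge\delta_{\ell-1}$, and we take $\Lambda_\ell=\Lambda^{m_\ell}$. In both cases (5.3) holds.

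At the end, $\Lambda_L$ consists of a single grid $s$ with $r_s(\theta)\ge\delta_L$. Lemma 5.1 supplies the last experiment. Only finitely many sets $\Lambda_\ell$ can occur, so finitely many profiles are used. $\square$

**Remark 5.1.** The term $p$ in (5.1) cannot be reduced. Suppose that $k/(1+p)$ and $k/(1-p)$ are both admissible. By homogeneity, both can produce the exact readings of $k$ in every experiment. Any estimate then has relative error at least $p$ for one of them.

**Remark 5.2.** Let the data be exact, and minimize over $\mathcal U_{ad}$ the sum of the flux cost functionals of the performed experiments, as in [11]. Every global minimizer reproduces all the readings, so it would have led to the same experiments and the same $\hat k$. Hence it also satisfies (5.1) with $p=0$, and its relative distance from the true permeability is $O(\varepsilon)$.

**Remark 5.3.** The randomization in [13, Remark 5] carries over as well. Draw $s$ uniformly from $\{0,\dots,N-1\}$ and perform only the experiment of Lemma 5.1, with $\delta=h/(2N)$. By (5.2), for every given $k$, this *single reading* yields (5.1) with probability at least $1-(q-1)/N$.

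We turn to necessary conditions. They use only the continuity of the readings, so they hold for all arrangements and pressures. For $m_\ell\equiv2$, part (i) below is Ullrich's bound [16]. We include a proof by a covering argument of the kind used for Urysohn widths [6].

**Theorem 5.2.** *Put $\Delta=k_{\max}-k_{\min}$. Suppose that a design of type $(m_1,\dots,m_L)$ achieves $|\hat k-k|_\infty<\Delta/2$ for all $k\in\mathcal U_{ad}$ from exact readings. Then:*

(i) *$m_1\cdots m_L\ge q+1$;*

(ii) *if the design is fixed, or if $\hat k=k$ for all $k$, then (1.1) holds.*

*Proof.* (i) For compact $X\subset\mathcal U_{ad}$, consider finite covers of $X$ by relatively open subsets of $\mathcal U_{ad}$ of diameter less than $\Delta$ in the maximum norm. Let $\chi(X)$ be the least number of colours of such a cover in which sets of the same colour are disjoint.

Lebesgue's covering theorem [12, Ch. IV] says that if no member of a finite open cover of a $q$-cube meets two opposite faces, then some point lies in $q+1$ members. Hence $\chi(\mathcal U_{ad})\ge q+1$.

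Let $F:\mathcal U_{ad}\to\mathbb R^{m-1}$ be continuous, and suppose that $\chi(X\cap F^{-1}(c))\le n$ for all $c$. We claim that $\chi(X)\le mn$. By compactness, a cover of the fibre over $c$ also covers $X\cap F^{-1}(O_c)$ for some neighbourhood $O_c$ of $c$. As in (5.2), the open cubes of $m$ shifted grids cover $\mathbb R^{m-1}$. Take the grids so fine that each cube meeting $F(X)$ lies in some $O_c$. Intersect the preimage of each such cube with the members of the corresponding cover. Colouring the resulting sets by the pair (grid, former colour) proves the claim.

Put $X_0=\mathcal U_{ad}$. All points of $X_{\ell-1}$ lead to the same $\ell$-th experiment. Choose a fibre $X_\ell\subset X_{\ell-1}$ of its readings with $\chi(X_\ell)\ge\chi(X_{\ell-1})/m_\ell$. All points of the compact set $X_L$ give the same estimate, so its diameter is less than $\Delta$ and $\chi(X_L)=1$. This proves (i).

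(ii) Suppose that (1.1) fails. A fixed design maps $\partial\mathcal U_{ad}$ continuously into $\mathbb R^{q-1}$. By the Borsuk–Ulam theorem, two opposite boundary points have the same readings. Their distance is $\Delta$, a contradiction.

For sequential designs, recall that a continuous map from a compact metric space $X$ to $\mathbb R^{m-1}$ has a fibre of covering dimension at least $\dim X-(m-1)$ [12, Ch. VI]. Choosing such fibres successively gives $\dim X_L\ge1$. So the readings do not determine $k$ exactly. $\square$

**Corollary 5.1.** *For any tolerance smaller than $\Delta/2$ and exact readings, the least number $L^*$ of sequential two-segment experiments satisfies*

$$\lceil\log_2(q+1)\rceil\le L^*\le\lceil\log_2q\rceil+1.$$

*The upper bound is achieved with any single arrangement satisfying (A). A fixed design needs exactly $q$ such experiments.*

*Proof.* Only the sufficiency of $q$ fixed experiments remains. Apply Theorem 4.1 with $\Phi(k)=k_i$ for $i=1,\dots,q$. $\square$

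The two bounds coincide when $q$ is a power of two. Otherwise they differ by one, and we do not close this gap here.

## 6. Examples

**Example 1.** For $q=9$, the value discussed in [11], five sequential two-segment experiments reach any tolerance, and at least four are necessary. Two three-segment experiments followed by one two-segment experiment also suffice. For $q=1024$, the optimal number of two-segment experiments is $11$, compared with $1024$ for a fixed design.

**Example 2.** Assumption (A) cannot simply be omitted. Let the unit square consist of horizontal layers of thicknesses $t_i$. Take the classical arrangement, in which $\Gamma_1$ is the whole bottom side and $\Gamma_2$ is the whole top side. The function $w_1(k)$ depends only on the vertical coordinate, and for all pressures

$$F_1(k)=\Big(\sum_{i=1}^q\frac{t_i}{k_i}\Big)^{-1}\Big(\int_{\Gamma_1}u_1\,ds-\int_{\Gamma_2}u_2\,ds\Big).$$

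No number of experiments reveals more than the harmonic mean. Now shorten $\Gamma_2$ at one end by an arbitrarily small amount, outside a countable set of values. By Remark 2.1 and Theorem 5.1, $\lceil\log_2q\rceil+1$ experiments then identify all the layers within any tolerance.

## 7. Conclusions

For polyhedral samples with known interfaces and a segment edge in general position, the fluxes approximate every continuous function of the permeabilities that is homogeneous of degree one. Consequently, the additive count (1.1) becomes multiplicative for sequential experiments and a prescribed tolerance. Relative errors of the readings need not be amplified.

These are statements about the number of experiments, not about their cost. The profiles come from the Hahn–Banach theorem. They may change sign, they must be applied accurately, and we have no bound on their size. The last reading encodes the grid cube in its order of magnitude, so it requires a very large measuring range. There is thus no conflict with the exponential instability in [14], which concerns absolute errors for normalized inputs. Quantitative bounds on the profiles, and curved interfaces, are not treated here.

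## Appendix A. Constant pressures

The laboratory setting of [11] has a constant pressure on each segment. This setting suffices for our results if additional segments are allowed whose fluxes are not measured.

**Proposition A.1.** *Let $g\in C_0^\infty(\Sigma)$ and $\eta>0$. One can cut $\Gamma_m$ by impermeable gaps into finitely many segments, each with a constant pressure, so that the fluxes through $\Gamma_1,\dots,\Gamma_{m-1}$ differ from $F(k,g)$ by less than $\eta$ on $\mathcal U_{ad}$.*

*Proof.* Divide $\Sigma$ into small cubes. Let $g^*$ equal, on each cube, the value of $g$ at its centre, and put $g^*=0$ outside $\Sigma$. Make strips of width $\delta$ around the boundaries of the cubes impermeable. Denote the resulting fluxes by $F^\delta$.

By the maximum principle, $F_i^\delta(k,\phi)\le0$ whenever $\phi\ge0$ on the remaining part of $\Gamma_m$. Together with the energy estimate, this gives

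$$|F_i^\delta(k,g^*)-F_i^\delta(k,g)|\le\|g^*-g\|_\infty\,|F_i^\delta(k,1)|\le\|g^*-g\|_\infty\,k_{\max}\|\nabla\varphi_i\|_{L^2}\|\nabla\varphi_m\|_{L^2}.$$

Fix the cubes so that the right-hand side is less than $\eta/2$.

Let $\delta_n\to0$ and $k^n\to k$. The corresponding solutions with pressure $g$ are bounded in $H^1(\Omega)$. Every weak limit has the original Dirichlet data and satisfies the equation for all test functions in $V(\Omega)$. It therefore solves $(\mathcal P(k))$. Thus $F^{\delta_n}(k^n,g)\to F(k,g)$, and by compactness $F^\delta(\cdot,g)\to F(\cdot,g)$ uniformly on $\mathcal U_{ad}$. It remains to take $\delta$ small. $\square$

The design of Theorem 5.1 relies on finitely many strict uniform inequalities. It therefore remains valid with these constant pressures, with $m_\ell-1$ now counting the measured fluxes in the $\ell$-th experiment.
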